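# A Short Proof of the Convexity Test for $L_2$ Problems in Multiple View Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract** Hartley, Kahl, Olsson and Seo gave a matrix inequality which guarantees that a sum of squared reprojection errors is convex on a convex domain, given bounds on the residuals and the weighted inverse depths there. They proved it by bounding the Hessian of each term below by a specially chosen matrix. We show that this step can be omitted. The second derivative of the whole cost is a difference of two squared lengths, and their test, with the same constant, follows from the triangle inequality.

We also give a short, self-contained proof of their theorem describing maximal lower bounds for such Hessians by the minimal ellipsoids around a bounded set. The proof covers every bounded set with at least two points and allows degenerate ellipsoids. For sets with fewer points the original statement is false, and we give the correct answer.

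## 1 Introduction

Triangulation, homography estimation, camera resectioning and reconstruction with known rotations all have residuals of the same form: the norm of an affine function divided by an affine depth [5]. The sum of the squared residuals need not be convex, so an iterative method may stop at a minimum that is only local. Hartley and Seo [4] proposed to exclude this possibility by proving convexity on a region containing every better solution. Olsson, Kahl and Hartley [6] combined verification of this kind with branch and bound.

Our subject is the general account by Hartley, Kahl, Olsson and Seo [3]. Its main result is the convexity test [3, Theorem 3], which includes Theorems 1 and 2 of that paper. Its second appendix has a main theorem of its own [3, Theorem 5], on lower bounds for families of matrices. We reprove both, without using any lemma of [3].

**Where does the work lie in the known proofs?** The convexity test is proved in [3] one residual at a time. The Hessian is computed, an auxiliary matrix $\mathrm{diag}(\mathtt I/3,-3\tau^2)$ is introduced, and an eigenvalue calculation shows that it yields a lower bound. These bounds are then added. The verification is not long, but the auxiliary matrix must be supplied in advance, and the theorem on lower bounds was developed to explain its choice.

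That theorem takes much more effort. Its proof uses pseudo-inverses, a reduction to invertible matrices, an affine normalization, a sphere tangent to an ellipsoid, and a reflection in a principal plane. The hard step is a criterion for one ellipsoid to contain another, which is also accessible by tools from control theory. It is a case of the non-strict form of Petersen's lemma [7], [1, Fact 2]. For nonsingular ellipsoids, Bochardt and Uhlmann [2] derive essentially the same criterion from the S-lemma, the Sherman–Morrison formula and a Schur complement. These routes leave the difficulty inside the quoted lemma. We argue directly, borrowing one idea from Yuan's work on pairs of quadratic forms [9] (see also [8]): to find a multiplier, use the connectedness of the interval in which it lies.

The contributions of this paper are the following.

- A proof of the convexity test by one Taylor expansion and the triangle inequality. It needs no auxiliary matrix, no eigenvalues and no lower bound for the individual Hessians.
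- A proof of the theorem on lower bounds, for bounded sets of at least two points, based on one completed square. It needs no matrix inverse, no tangency argument and no appeal to the S-lemma. Degenerate ellipsoids require no separate treatment.

The two proofs are independent.

## 2 SOCP Cost Functions – The Convexity Test

### 2.1 Problem Description

Let $\mathcal D\subseteq\mathbb R^m$ be convex. The cost function is

$$
F(\mathbf X)=\sum_{i=1}^N f_i^2(\mathbf X),\qquad
f_i^2(\mathbf X)=\frac{\|\mathtt A_i^\top\mathbf X+\mathbf b_i\|^2}{d_i(\mathbf X)^2},\qquad
d_i(\mathbf X)=\mathbf c_i^\top\mathbf X+k_i, \tag{1}
$$

where the depths $d_i$ do not vanish on $\mathcal D$. We are given a positive function $\alpha$ on $\mathcal D$ and constants $\tau_i$, $L_i$, $U_i$ such that

$$
f_i^2(\mathbf X)\le\tau_i^2,\qquad
0\le L_i\le\frac{\alpha(\mathbf X)}{|d_i(\mathbf X)|}\le U_i
\qquad\text{for all }\mathbf X\in\mathcal D. \tag{2}
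$$

This is the setting of [3, Theorem 3], with the convexity of the domain and the sign of $L_i$ made explicit. No regularity of $\alpha$ is assumed. The condition to be tested is

$$
\sum_{i=1}^N\left(L_i^2\,\mathtt A_i\mathtt A_i^\top-9\,U_i^2\tau_i^2\,\mathbf c_i\mathbf c_i^\top\right)\succeq\mathtt 0, \tag{3}
$$

where $\succeq\mathtt 0$ means positive semi-definite.

### 2.2 Deriving the Test

**The second derivative along a line.** Fix $\mathbf X\in\mathcal D$ and a direction $\mathbf h\in\mathbb R^m$. Put

$$
\mathbf e_i=\frac{\mathtt A_i^\top\mathbf X+\mathbf b_i}{d_i(\mathbf X)},\qquad
\mathbf p_i=\frac{\mathtt A_i^\top\mathbf h}{d_i(\mathbf X)},\qquad
\gamma_i=\frac{\mathbf c_i^\top\mathbf h}{d_i(\mathbf X)}.
$$

For small $s$,

$$
f_i^2(\mathbf X+s\mathbf h)=\frac{\|\mathbf e_i+s\mathbf p_i\|^2}{(1+s\gamma_i)^2}
=\|\mathbf e_i+s\mathbf p_i\|^2\left(1-2\gamma_is+3\gamma_i^2s^2+O(s^3)\right).
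$$

The coefficient of $s^2$ is $\|\mathbf p_i\|^2-4\gamma_i\mathbf e_i^\top\mathbf p_i+3\gamma_i^2\|\mathbf e_i\|^2$. Stack the vectors $\mathbf p_i$ into one vector $\mathbf p$, and the vectors $\gamma_i\mathbf e_i$ into one vector $\mathbf g$. Summing over $i$ gives

$$
\frac12\,\frac{d^2}{ds^2}F(\mathbf X+s\mathbf h)\Big|_{s=0}
=\|\mathbf p-2\mathbf g\|^2-\|\mathbf g\|^2. \tag{4}
$$

**Comparing two lengths.** Since $\|\mathbf e_i\|^2=f_i^2(\mathbf X)$, conditions (2) and (3) give

$$
\alpha(\mathbf X)^2\|\mathbf p\|^2
\ \ge\ \sum_i L_i^2\|\mathtt A_i^\top\mathbf h\|^2
\ \ge\ 9\sum_i U_i^2\tau_i^2(\mathbf c_i^\top\mathbf h)^2
\ \ge\ 9\,\alpha(\mathbf X)^2\|\mathbf g\|^2 .
$$

Thus $\|\mathbf p\|\ge3\|\mathbf g\|$, and by the triangle inequality

$$
\|\mathbf p-2\mathbf g\|\ \ge\ \|\mathbf p\|-2\|\mathbf g\|\ \ge\ \|\mathbf g\|.
$$

By (4), $F$ has a non-negative second derivative along every segment in $\mathcal D$. This proves the main theorem.

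**Theorem 1** ([3, Theorem 3]) *Let $F$ be as in (1), with depths that do not vanish on the convex set $\mathcal D$, and let the bounds (2) hold for some positive function $\alpha$. If (3) holds, then $F$ is convex on $\mathcal D$.* □

Identity (4) is the known Hessian formula [3, (20)], evaluated in the direction $\mathbf h$ and summed. The simplification comes from summing before estimating. The test is then a certificate that one vector is at least three times as long as another, and the constant $9$ arises as $(2+1)^2$.

### 2.3 Application to Triangulation

Let camera $i$ have centre $\mathbf C_i$ and measured unit direction $\mathbf w_i$, and complete $\mathbf w_i$ to an orthonormal frame $\mathbf u_i,\mathbf v_i,\mathbf w_i$. Take

$$
\mathtt A_i=[\mathbf u_i\ \ \mathbf v_i],\qquad
\mathbf b_i=-\mathtt A_i^\top\mathbf C_i,\qquad
d_i(\mathbf X)=\mathbf w_i^\top(\mathbf X-\mathbf C_i).
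$$

Then $f_i^2$ is the squared tangent of the angular error. With a common bound $\tau_i=\tau_{\max}$, Theorem 1 becomes [3, Theorem 2]. The further choice $\alpha=1$ gives [3, Theorem 1].

**Verifying a solution.** Let $\mathbf X_0$ be a local minimum of $F$ with positive depths. Following [3, 4], take

$$
\mathcal D=\{\mathbf X\mid d_i(\mathbf X)>0\text{ and }f_i^2(\mathbf X)\le F(\mathbf X_0)\text{ for all }i\}.
$$

This set is convex, and it contains every point with positive depths and cost at most $F(\mathbf X_0)$. If the test succeeds, then $\mathbf X_0$ minimizes $F$ on $\mathcal D$, and hence among all points in front of the cameras.

### 2.4 The Constant

The number $9$ in Theorem 1 cannot be replaced by any $\kappa<9$. Take $m=N=1$ and $F(X)=X^2/(1+X)^2$ on $\mathcal D=[0,\tau/(1-\tau)]$, where $1/3<\tau<1$. With $\alpha(X)=1+X$, the bounds (2) hold for $L=U=1$. The modified test reads $1-\kappa\tau^2\ge0$, and it succeeds when $\tau$ is close enough to $1/3$. However, $\mathcal D$ contains points $X>1/2$, where $F''(X)=(2-4X)/(1+X)^4$ is negative.

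## 3 Maximal Lower Bounds for Hessians

Although Theorem 1 no longer calls for lower bounds on individual Hessians, their classification is of independent interest.

**Notation.** All matrices in this section are real and symmetric, and $\mathtt G\succeq\mathtt H$ means $\mathtt G-\mathtt H\succeq\mathtt 0$. A lower bound for a family is *maximal* if no other lower bound lies above it. Minimal upper bounds are defined likewise. For $\lambda>0$, write matrices of size $n+1$ in blocks as

$$
\mathtt G=\begin{bmatrix}\mathtt A&\mathbf r\\ \mathbf r^\top&q\end{bmatrix},\qquad
\mathtt G_\lambda=\begin{bmatrix}\mathtt A/\lambda&\mathbf r\\ \mathbf r^\top&\lambda q\end{bmatrix},\qquad
\mathtt S(\mathbf v)=\begin{bmatrix}\mathtt 0&\mathbf v\\ \mathbf v^\top&0\end{bmatrix}.
$$

For $\mathbf z=(\mathbf x,t)\in\mathbb R^n\times\mathbb R$ we abbreviate $\mathbf z^\top\mathtt G\mathbf z$ to $\mathtt G[\mathbf z]$. In particular, $\mathtt S(\mathbf v)[\mathbf z]=2t\,\mathbf v^\top\mathbf x$.

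**Definition 1** The matrix $\mathtt G$ is *admissible* if $\mathtt A\succeq\mathtt 0$ and $q\ge0$. As in [3], its *ellipsoid* is then

$$
C(\mathtt G)=\{\mathbf r+\mathtt A^{1/2}\mathbf w\mid\|\mathbf w\|^2\le q\}.
$$

By an ellipsoid we mean any set of this form, possibly degenerate, and minimality of ellipsoids refers to inclusion. Note that $C(\mathtt G_\lambda)=C(\mathtt G)$, and that $C(\mathtt G)$ is a single point exactly when $\mathtt A=\mathtt 0$ or $q=0$.

**Theorem 2** ([3, Theorem 5]) *Let $\mathtt A_0$ be a symmetric matrix of size $n+1$, and let $V\subset\mathbb R^n$ be a bounded set with at least two points. Then $\mathtt A_0-\mathtt G$ is a maximal lower bound for $\{\mathtt A_0-\mathtt S(\mathbf v)\mid\mathbf v\in V\}$ if and only if $\mathtt G$ is admissible and $C(\mathtt G)$ is minimal among the ellipsoids containing $V$.*

**Sets with fewer than two points.** The two-point hypothesis is absent from [3], but it excludes only cases in which the conclusion fails. If $V=\{\mathbf v\}$, the only maximal lower bound is $\mathtt A_0-\mathtt S(\mathbf v)$ itself. Yet $\mathtt G=\mathtt S(\mathbf v)+\mathrm{diag}(\mathtt I,0)$ also has the minimal ellipsoid $\{\mathbf v\}$. If $V$ is empty, every matrix is a lower bound and none is maximal, although every point is a minimal ellipsoid containing $V$.

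**Application.** The family arising from the Hessians in [3] has $\mathtt A_0=\mathrm{diag}(\mathtt I,3\tau^2)$, with $V$ the ball of radius $2\tau>0$ about the origin. The only minimal ellipsoid containing $V$ is $V$ itself, and $C(\mathtt G)=V$ means that $\mathbf r=\mathbf 0$ and $q\mathtt A=4\tau^2\mathtt I$. The maximal lower bounds are therefore

$$
\mathrm{diag}\big((1-1/\lambda)\mathtt I,\ (3-4\lambda)\tau^2\big),\qquad\lambda>0.
$$

This is [3, Theorem 4], and $\lambda=3/2$ gives the auxiliary matrix mentioned in the introduction.

**Proof of Theorem 2.** For admissible $\mathtt G$, put $a(\mathbf z)=\|\mathtt A^{1/2}\mathbf x\|$ and $b(\mathbf z)=\sqrt q\,|t|$. Maximizing a linear function over a ball gives

$$
E_{\mathtt G}(\mathbf z):=\max_{\mathbf v\in C(\mathtt G)}\mathtt S(\mathbf v)[\mathbf z]
=2t\,\mathbf r^\top\mathbf x+2\,a(\mathbf z)\,b(\mathbf z).
$$

Since $\mathtt G_\lambda[\mathbf z]=a(\mathbf z)^2/\lambda+2t\,\mathbf r^\top\mathbf x+\lambda b(\mathbf z)^2$, we obtain

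$$
\mathtt G_\lambda[\mathbf z]=E_{\mathtt G}(\mathbf z)+\frac{\big(a(\mathbf z)-\lambda b(\mathbf z)\big)^2}{\lambda}. \tag{5}
$$

Two lemmas rest on this identity. They play the roles of Lemmas 3 and 4 of [3].

**Lemma 1** *$\mathtt G\succeq\mathtt S(\mathbf v)$ holds exactly when $\mathtt G$ is admissible and $\mathbf v\in C(\mathtt G)$.*

*Proof* If $\mathtt G$ is admissible and $\mathbf v\in C(\mathtt G)$, then (5) with $\lambda=1$ gives $\mathtt G[\mathbf z]\ge E_{\mathtt G}(\mathbf z)\ge\mathtt S(\mathbf v)[\mathbf z]$.

Conversely, let $\mathtt G\succeq\mathtt S(\mathbf v)$. The diagonal blocks show that $\mathtt G$ is admissible. Evaluating both forms at $(\mathbf x/\sqrt\lambda,\sqrt\lambda\,t)$ gives $\mathtt G_\lambda[\mathbf z]\ge\mathtt S(\mathbf v)[\mathbf z]$ for every $\lambda>0$. The last term of (5) has infimum zero: take $\lambda=a/b$ if $ab>0$, and otherwise let $\lambda$ tend to $0$ or $\infty$. Hence $E_{\mathtt G}(\mathbf z)\ge\mathtt S(\mathbf v)[\mathbf z]$. For $t=1$ this says that

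$$
\mathbf v^\top\mathbf x\le\max_{\mathbf u\in C(\mathtt G)}\mathbf u^\top\mathbf x\qquad\text{for all }\mathbf x.
$$

No hyperplane strictly separates $\mathbf v$ from the compact convex set $C(\mathtt G)$, so $\mathbf v\in C(\mathtt G)$. □

**Lemma 2** *Let $\mathtt G$ and $\mathtt H$ be admissible, with $C(\mathtt G)\subseteq C(\mathtt H)$ and $C(\mathtt G)$ not a single point. Then $\mathtt H\succeq\mathtt G_\lambda$ for some $\lambda>0$.*

*Proof* Put $\mathtt Q_\lambda=\mathtt H-\mathtt G_\lambda$, and let $a$ and $b$ be the functions belonging to $\mathtt G$. Since $\mathtt H[\mathbf z]\ge E_{\mathtt H}(\mathbf z)\ge E_{\mathtt G}(\mathbf z)$, identity (5) shows that

$$
\mathtt Q_\lambda[\mathbf z]\ge0\quad\text{whenever}\quad a(\mathbf z)=\lambda b(\mathbf z). \tag{6}
$$

Suppose that no $\mathtt Q_\lambda$ is positive semi-definite. By (6), the interval $(0,\infty)$ is then covered by the two sets

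$$
\Lambda_\pm=\{\lambda>0\mid\text{some }\mathbf z\text{ has }\mathtt Q_\lambda[\mathbf z]<0\text{ and }\pm(a(\mathbf z)-\lambda b(\mathbf z))>0\}.
$$

Both are open, because the same $\mathbf z$ serves for nearby $\lambda$. As $\mathtt A\ne\mathtt 0$, a vector $(\mathbf x,0)$ with $\mathtt A\mathbf x\ne\mathbf 0$ puts all small $\lambda$ in $\Lambda_+$. As $q>0$, the vector $(\mathbf 0,1)$ puts all large $\lambda$ in $\Lambda_-$. Since the interval is connected, some $\lambda$ belongs to both sets. Let $\mathbf z_+$ and $\mathbf z_-$ be corresponding vectors.

The functions $a$, $b$ and $\mathtt Q_\lambda[\,\cdot\,]$ are even, so we may choose the sign of $\mathbf z_-$ to make $\mathbf z_+^\top\mathtt Q_\lambda\mathbf z_-\le0$. Then, for $0\le s\le1$,

$$
\mathtt Q_\lambda[(1-s)\mathbf z_++s\mathbf z_-]\le(1-s)^2\,\mathtt Q_\lambda[\mathbf z_+]+s^2\,\mathtt Q_\lambda[\mathbf z_-]<0.
$$

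But $a-\lambda b$ has opposite signs at the ends of this segment, so it vanishes somewhere on it. This contradicts (6). □

We can now prove the theorem. The map $\mathtt G\mapsto\mathtt A_0-\mathtt G$ reverses order, so we must identify the minimal upper bounds of $\{\mathtt S(\mathbf v)\mid\mathbf v\in V\}$. By Lemma 1, the upper bounds are the admissible $\mathtt G$ with $V\subseteq C(\mathtt G)$. None of these ellipsoids is a single point.

Let $\mathtt G$ be a minimal upper bound, and suppose that $V\subseteq C(\mathtt G')\subseteq C(\mathtt G)$. Lemma 2 gives $\mathtt G\succeq\mathtt G'_\lambda$ for some $\lambda$. Since $\mathtt G'_\lambda$ is an upper bound, $\mathtt G=\mathtt G'_\lambda$, and so $C(\mathtt G)=C(\mathtt G')$. Thus $C(\mathtt G)$ is minimal.

Conversely, let $C(\mathtt G)$ be a minimal ellipsoid containing $V$, and let $\mathtt G'\preceq\mathtt G$ be an upper bound. Lemma 1 gives $V\subseteq C(\mathtt G')\subseteq C(\mathtt G)$, so the two ellipsoids are equal. By Lemma 2, $\mathtt G\succeq\mathtt G'\succeq\mathtt G_\lambda$ for some $\lambda$. In particular,

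$$
\mathtt G-\mathtt G_\lambda=\mathrm{diag}\big((1-1/\lambda)\mathtt A,\ (1-\lambda)q\big)\succeq\mathtt 0.
$$

Since $\mathtt A\ne\mathtt 0$ and $q>0$, this forces $\lambda=1$. Hence $\mathtt G'=\mathtt G$, and $\mathtt G$ is minimal. This completes the proof of Theorem 2. □

## 4 Conclusion

The convexity test of [3] is most easily proved by treating all the residuals together. Under the bounds (2), it ensures that $\|\mathbf p\|\ge3\|\mathbf g\|$, and the triangle inequality then gives convexity with the best possible constant.

The classification of maximal lower bounds, for bounded sets of at least two points, rests on the single identity (5). Beyond elementary linear algebra, its proof uses only the separation of a point from a compact convex set and the connectedness of an interval.

## References

1. A. Bisoffi, C. De Persis, and P. Tesi. Data-driven control via Petersen's lemma. arXiv:2109.12175, 2021.
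2. O. Bochardt and J. Uhlmann. On the equivalence of the General Covariance Union (GCU) and Minimum Enclosing Ellipsoid (MEE) problems. arXiv:1012.4795, 2010.
3. R. Hartley, F. Kahl, C. Olsson, and Y. Seo. Verifying global minima for $L_2$ minimization problems in multiple view geometry. *Int. Journal Computer Vision*, 101(2):288–304, 2013.
4. R. Hartley and Y. Seo. Verifying global minima for $L_2$ minimization problems. In *Conf. Computer Vision and Pattern Recognition*, 2008.
5. F. Kahl and R. Hartley. Multiple view geometry under the $L_\infty$-norm. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 30(9):1603–1617, 2008.
6. C. Olsson, F. Kahl, and R. Hartley. Projective least-squares: Global solutions with local optimization. In *Conf. Computer Vision and Pattern Recognition*, 2009.
7. I. R. Petersen. A stabilization algorithm for a class of uncertain linear systems. *Systems & Control Letters*, 8(4):351–357, 1987.
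8. I. Pólik and T. Terlaky. A survey of the S-lemma. *SIAM Review*, 49(3):371–418, 2007.
9. Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. *Mathematical Programming*, 47:53–63, 1990.
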